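# KINKED CONSTRAINTS AND WEAKEST CONSTRAINT QUALIFICATIONS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Wolkowicz showed that a feasible point of a program with finitely many continuous convex constraints is regular exactly when no constraint is "badly behaved" there and the cone of subgradients is closed. We isolate a class of "kinked" functions. It contains the faithfully convex and polyhedral functions, strictly convex norms and the largest eigenvalue of a symmetric matrix, and it is stable under finite sums, maxima and monotone composition. If each constraint is a kinked function plus a differentiable convex one, the closure condition can be replaced by an inequality which does not involve the point. In $R^n$ it can be replaced by the absence of badly behaved constraints at one relative interior point. If the constraints are kinked, one regular point makes all feasible points regular. On Fréchet spaces, no larger class stable under affine restrictions and perturbations has this property. For arbitrary convex constraints on $R^n$, we determine the feasible sets for which the absence of badly behaved constraints at all points forces regularity.

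*Key words:* Convex Programming, Constraint Qualification, Regular Point, Faithfully Convex, Nice Cone, Regularization.

## 1. Introduction

We study the program

$$\text{(P)}\qquad f^0(x)\to\min\quad\text{s.t.}\quad f^k(x)\le 0,\quad k\in\mathcal P=\{1,\dots,m\},$$

whose data are continuous convex functions on a real Hausdorff locally convex space $X$. A feasible point $x$ is *regular* if Kuhn–Tucker multipliers exist at $x$ for every such objective which has its constrained minimum there. A condition equivalent to regularity is a *weakest constraint qualification* (WCQ). For differentiable programs, WCQ's go back to Guignard [7] and Gould and Tolle [5]. For (P), Wolkowicz [19, Theorem 6.1] proved that

$$x\text{ is regular}\iff \mathcal P^b(x)=\emptyset\ \text{ and }\ B(x)\text{ is closed},\tag{1.1}$$

where $\mathcal P^b(x)$ is the set of "badly behaved" constraints and $B(x)$ is the cone of subgradients. For differentiable, faithfully convex constraints he deduced [19, Corollary 6.1] that

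$$\text{one feasible point is regular}\iff\text{all feasible points are regular}.\tag{1.2}$$

Regularity has since been studied as the "basic constraint qualification". Li, Nahak and Singer [11] treat semi-infinite systems, again with a closure condition. Conditions on the epigraphs of the conjugate functions characterize regularity and strong duality in great generality [3, 8, 9]. For differentiable constraints on $R^n$, regularity at all points is equivalent to metric regularity [10]. We ask instead when the closure condition in (1.1) can be removed, and exactly how far (1.2) extends.

The closest work is that of Pataki [13, 14]. A closed convex cone $K\subset R^n$ is *nice* if $F^*=K^*+F^\perp$ for each face $F$. This condition originates in [2]; see also [18], and [12] for an extension to convex sets. For a linear system over a nice cone, Pataki showed that strong duality for all linear objectives is decided at one relative interior slack [14, Theorem 1]. The idea of testing at a relative interior point is his, and our kinked functions are a functional counterpart of nice cones. We allow nonlinear constraints, such as exponentials, whose usual conic models are not nice. We also allow infinitely many variables, and we prove converses.

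The main results are in Section 6. Theorem 6.1 replaces the closure condition in (1.1) when each constraint is kinked plus differentiable. In $R^n$ it reads

$$x\text{ is regular}\iff \mathcal P^b(x)=\mathcal P^b(\hat x)=\emptyset,$$

where $\hat x$ is any relative interior point of the feasible set. Theorem 6.2 proves (1.2) for kinked constraints. Theorem 6.3 shows that, on Fréchet spaces, (1.2) for all affine restrictions and perturbations of a function characterizes the kinked functions. Theorem 6.4 treats arbitrary constraints on $R^n$.

Section 2 collects the tools. Section 3 introduces the kinked functions and shows that, on a Fréchet space, the interior points needed later exist automatically. Section 4 contains the basic lemma and a composition rule, and Section 5 the resulting optimality criteria. Section 7 finds, in finite codimension, the least number of differentiable convex constraints which regularize a kinked program.

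## 2. Preliminaries

The feasible set $S$ is assumed nonempty. We write $\mathcal P(x)$ for the constraints binding at $x$, and $\mathcal P^=$ for those vanishing on all of $S$. Put

$$M=\overline{\operatorname{aff}}\,S,\qquad L=M-M,\qquad v=\max\{0,f^1,\dots,f^m\}.$$

The interior of $S$ in $M$ is $\operatorname{ri}S$. Affine functions and maps on spaces are always continuous. A closed affine set is regarded as a locally convex space, after a choice of origin. The dual $X'$ carries the weak\* topology, and $K^*$ is the nonnegative polar of $K$. For $x\in S$, let

$$N(S,x)=\{\phi\in X':\phi\cdot(z-x)\le0\text{ for all }z\in S\},$$

$$B(x)=\Big\{\sum_{k\in\mathcal P(x)}\lambda_k\phi^k:\lambda_k\ge0,\ \phi^k\in\partial f^k(x)\Big\}\subset N(S,x).$$

Let $D_k^=(x)$ and $D_k^>(x)$ consist of the directions $d$ with $f^k(x+td)=f^k(x)$, respectively $f^k(x+td)>f^k(x)$, for all small $t>0$. Set $D_\Omega^=(x)=\bigcap_{k\in\Omega}D_k^=(x)$, which is $X$ if $\Omega=\emptyset$. With the linearizing cone $C(x)=-B(x)^*$, the badly behaved set is

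$$\mathcal P^b(x)=\{k\in\mathcal P^=:\ D_k^>(x)\cap C(x)\not\subset\overline{D^=_{\mathcal P^=}(x)}\}.$$

We use two facts from [19, Lemmas 2.5 and 5.1, and the proof of Theorem 6.1]:

$$x\text{ is regular}\iff B(x)=N(S,x),\tag{2.1}$$

$$\mathcal P^b(x)=\emptyset\iff\overline{B(x)}=N(S,x).\tag{2.2}$$

An affine function $a$ is *valid* for a set $Z$ if $a\le0$ on $Z$. It is *tight* for $Z$ (at $x$) if, in addition, it vanishes at some point $x\in Z$. It is *certified* on a set $Y$ if $a\le\kappa v$ on $Y$ for some $\kappa\ge0$.

**Lemma 2.1.** *Let $f:X\to R$ be continuous and convex, and let the sets below be convex and nonempty.*

(a) *If $\theta$ is a real concave function on $Z$ and $\theta\le f$ there, then some affine $\ell\le f$ on $X$ satisfies $\theta\le\ell$ on $Z$.*

(b) *If $Z_0\cap\operatorname{int}Z_1\cap\dots\cap\operatorname{int}Z_p\ne\emptyset$, then each $a$ valid for $\bigcap Z_i$ is a sum $\sum a_i$, with $a_i$ valid for $Z_i$.*

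(c) *If the range of an affine map $A$ meets $\operatorname{int}Z$ and $a$ is valid for $A^{-1}(Z)$, then $a\le b\circ A$ for some $b$ valid for $Z$.*

(d) *If $f$ takes a negative value and $a$ is valid for $\{f\le0\}$, then $a\le\lambda f$ for some $\lambda\ge0$.*

(e) *If the maximum of finitely many real convex functions is nonnegative on $Z$, then so is some convex combination of them.*

(f) *If $Z'\subset Z$, $\overline{\operatorname{aff}}\,Z'=X$ and $\operatorname{int}Z\ne\emptyset$, then $Z'$ meets $\operatorname{int}Z$.*

**Proof.** Parts (a)–(d) are the sandwich theorem and the Fenchel–Rockafellar and Lagrange duality theorems (see e.g. [20]), and (e) is from [4]. If (f) failed, separation would give a nonconstant affine function which is nonpositive on $Z$ and nonnegative on $Z'$. It would vanish on $Z'$, and hence on $X$. ∎

**Lemma 2.2.** *Let $x\in S$, let $Y$ be a closed affine set containing $x$, and let $a(z)=\phi\cdot(z-x)$. Then $a$ is certified on $Y$ if and only if $\phi\in B(x)+(Y-x)^\perp$. In particular, $x$ is regular if and only if every function tight for $S$ at $x$ is certified on $X$.*

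**Proof.** If $a\le\kappa v$ on $Y$, Lemma 2.1(e) gives $\lambda_k\ge0$ with $a\le\sum\lambda_kf^k$ on $Y$. Evaluation at $x$ shows that $\lambda_k=0$ for $k\notin\mathcal P(x)$, and that $x$ minimizes $\sum\lambda_kf^k-a$ over $Y$. Now apply the subdifferential sum rule. The converse is the subgradient inequality. The last assertion follows from (2.1). ∎

Our substitute for the closure condition is the following.

(H) *For each continuous seminorm $\rho$ there is a $\kappa$ such that $\inf_{y\in M}\rho(z-y)\le\kappa v(z)$ for all $z\in X$.*

In a normed space, (H) is the single inequality $\operatorname{dist}(z,M)\le\kappa v(z)$. It concerns the distance to $M$, not to $S$, and it mentions no feasible point.

**Lemma 2.3.** (a) *For any $x\in S$, (H) is equivalent to $L^\perp\subset B(x)$. Thus (H) holds as soon as one point is regular.*

(b) *Under (H), an affine function on $X$ which is certified on $M$ is certified on $X$.*

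(c) *If $L$ has finite codimension and $\hat x\in\operatorname{ri}S$, then (H) is equivalent to $\mathcal P^b(\hat x)=\emptyset$.*

**Proof.** (a) Given (H) and $\phi\in L^\perp$, take $\rho=|\phi|$ and use Lemma 2.2. Conversely, suppose that $L^\perp\subset B(x)$. By Lemma 2.2, each $\phi\in L^\perp$ is bounded on

$$\{(z-x)/v(z):z\notin S\}.$$

The image of this set in $X/L$ is therefore weakly bounded, and so bounded by Mackey's theorem. This is (H). The last assertion holds because $L^\perp\subset N(S,x)$.

(b) Let $a\le\kappa v$ on $M$. Lemma 2.1(a) gives an affine $\ell\le\kappa v-a$ which is nonnegative, hence constant, on $M$. After subtracting this constant, $\ell$ vanishes on $M$. By (a) and Lemma 2.2, $-\ell\le\kappa'v$ for some $\kappa'\ge0$. Thus $a\le(\kappa+\kappa')v$.

(c) Here $N(S,\hat x)=L^\perp$ is finite dimensional, so it has no proper dense convex subset. Use (a) and (2.2). ∎

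## 3. The "kinked" constraints

Let $f:X\to R$ be continuous and convex. A nonempty convex set $Z$, with closed affine hull $M_Z$, is a *plateau* of $f$ if there is an affine function $\ell$ on $M_Z$ such that

$$\ell\le f\text{ on }M_Z,\qquad Z=\{z\in M_Z:f(z)=\ell(z)\}.$$

The function $\ell$ is determined by $Z$. By Lemma 2.1(a), every nonempty convex set on which $f$ is affine lies in a plateau with the same closed affine hull.

We call $f$ *kinked* if each plateau $Z$ has the following two properties.

(K1) $Z$ has nonempty interior in $M_Z$.

(K2) Each $a$ tight for $Z$ satisfies $a\le\kappa(f-\ell)$ on $M_Z$, for some $\kappa\ge0$ depending on $a$.

If moreover (K2) holds for all valid $a$, we call $f$ *fully kinked*.

On a line, (K2) says that a maximal affine piece can end only at a corner. Indeed, suppose that a one-dimensional plateau contains $y\ne x$ and has $x$ as an endpoint. Apply (K2) to $a(x+t(x-y))=t$. We find that the directional derivative $\nabla f(x;x-y)$ exceeds $f(x)-f(y)$. Thus (K2) for the one-dimensional plateaus implies:

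(K0) If $f$ is affine on $[y,x]$ and $\nabla f(x;x-y)=f(x)-f(y)$, then $f$ is affine on $[y,x+\epsilon(x-y)]$ for some $\epsilon>0$.

In a Fréchet space, this condition on lines forces (K1).

**Theorem 3.1.** *Suppose that $X$ is a Fréchet space and $f$ satisfies (K0). Then every plateau of $f$ satisfies (K1).*

**Proof.** Let $Z$ be a plateau. We may assume that $M_Z=X$. Put $g=f-\ell$. On the completely metrizable space $Z\times Z$, the function

$$\psi(x,y)=\nabla g(x;x-y)=\inf_{t>0}t^{-1}g(x+t(x-y))$$

is nonnegative and upper semicontinuous. It vanishes at the pairs $((1-s)x+sy,\,y)$ with $0<s<1$, so its zero set is a dense $G_\delta$. By (K0), the zero set is covered by the closed sets

$$F_j=\{(x,y)\in Z\times Z:x+(x-y)/j\in Z\},\qquad j=1,2,\dots.$$

By Baire's theorem, some $F_j$ contains a product $U_0\times V$ of nonempty open subsets of $Z$. Put $\epsilon=1/j$, and fix $x_0\in U_0$ and $y_0\in V$. Choose $s\in(0,1)$ and an open, convex, symmetric neighbourhood $W$ of $0$ so small that

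$$U=Z\cap(x_0+W)\subset U_0,\qquad(1-s)y_0+sU\subset V.$$

For $x,w\in U$, the point $q=(1+\epsilon)x-\epsilon(1-s)y_0-\epsilon sw$ lies in $Z$. By convexity,

$$\frac{q+\epsilon(1-s)y_0}{1+\epsilon(1-s)}=x+c(x-w)\in Z,\qquad c=\frac{\epsilon s}{1+\epsilon(1-s)}>0.\tag{3.1}$$

Take a line through $x_0$ and another point of $Z$. It meets $x_0+W$ in an open interval $I$, and $Z$ in a closed interval $J$ of positive length. If an endpoint $x$ of $J$ lay in $I$, any other $w\in I\cap J$ would contradict (3.1). Hence $I\subset J$.

It follows that the convex cone $K$ generated by $Z-x_0$ is a subspace, and that $K\cap W\subset Z-x_0$. Since $K$ is dense in $X$ and $Z$ is closed, $x_0+W\subset Z$. ∎

The use of category here was suggested by Phelps' results on nonsupport points [15]. We now give examples.

**Lemma 3.1.** *The following functions are fully kinked:*

(a) *continuous faithfully convex functions [17], i.e. those which are affine on every line containing a nontrivial segment on which they are affine;*

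(b) *the norm of a strictly convex normed space;*

(c) *$f(z)=\min\{t:te-z\in K\}$, where $K\subsetneq R^n$ is a nice cone and $e\in\operatorname{int}K$; in particular, $\max_iz_i$ and the largest eigenvalue of a symmetric matrix;*

(d) *the operator norm on the compact operators of a real Hilbert space.*

**Proof.** Let $Z$ be a plateau with more than one point (the other case is trivial), and let $a$ be valid for $Z$.

(a) Here $Z=M_Z$, and $\kappa=0$ will do.

(b) The norm is affine only on segments lying in a ray from $0$. Thus $M_Z$ is a line through $0$, on which $f=|t|$ and $Z=\{t\ge0\}$. Then $a=-\alpha t-\beta$ with $\alpha,\beta\ge0$, and $\kappa=\alpha/2$ will do.

(c) Put $A(z)=\ell(z)e-z$ on $M_Z$, so that $Z=A^{-1}(K)$. Let $F$ be the smallest face of $K$ containing $A(Z)$. Then $A(Z)$ meets the relative interior of $F$, $A(M_Z)\subset\operatorname{span}F$, and $Z=A^{-1}(F)$. Lemma 2.1(c) gives $w\in F^*$ with $a\le-w\cdot A$. Since $K$ is nice, we may take $w\in K^*$. From $w\cdot(f(z)e-z)\ge0$ we obtain

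$$a(z)\le w\cdot z-\ell(z)\,w\cdot e\le(w\cdot e)(f(z)-\ell(z)).$$

Condition (K1) is automatic in $R^n$. The orthant and the semidefinite cone are nice [14].

(d) Identify an operator $T$ with the self-adjoint operator $z=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$, whose norm is its largest eigenvalue. For $z\in Z$, the operator $\ell(z)I-z$ is positive semidefinite. Its kernel $E(z)$ is nonzero and finite dimensional if $z\ne0$. Choose a nonzero $\hat z\in Z$ for which $E=E(\hat z)$ has least dimension.

For $z\in Z$ and $0<t<1$, we have $E((1-t)\hat z+tz)=E\cap E(z)$. Taking $t$ small gives $E\subset E(z)$. Hence $\ell(z)I-z$ vanishes on $E$ for all $z\in M_Z$. On $M_Z$ we therefore have $f-\ell=\max\{0,g\}$, where

$$g(z)=\sup\{\langle zu,u\rangle:u\perp E,\ \|u\|=1\}-\ell(z).$$

Compactness of $\hat z$ gives $g(\hat z)<0$. This yields (K1), and Lemma 2.1(d) completes the proof. ∎

**Lemma 3.2.** *If $f$ is kinked (fully kinked), $A:Y\to X$ is an affine map and $c$ is an affine function, then $f\circ A+c$ is kinked (fully kinked).*

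**Proof.** Adding $c$ changes neither the plateaus nor the differences in (K2). Let $Z'$ be a plateau of $f\circ A$, with affine function $\ell'$. We may assume that $M_{Z'}=Y$. Since $f$ is affine on $A(Z')$, this set lies in a plateau $Z$ of $f$ with

$$M_Z=\overline{\operatorname{aff}}\,A(Z')\supset A(Y).$$

The functions $\ell\circ A$ and $\ell'$ agree on $Z'$, and hence on $Y$. Thus $Z'=A^{-1}(Z)$. By Lemma 2.1(f), $A(Z')$ meets the interior of $Z$ in $M_Z$, which proves (K1).

If $a$ is valid for $Z'$, Lemma 2.1(c) gives $a\le b\circ A$ with $b$ valid for $Z$. If $a$ is tight at $x$, then $b$ is tight at $A(x)$. Now apply (K2) to $b$. ∎

**Remark 3.1.** By (K0), a differentiable function is kinked if and only if it is faithfully convex. Thus $(\max\{t,0\})^2$ is not kinked. Nor is the norm of the sequence space $l_1$, since the positive cone is a plateau which violates (K1).

## 4. A basic lemma

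For $\Omega\subset\mathcal P^=$, let $S_\Omega=\{z\in M:f^k(z)\le0\text{ for all }k\in\Omega\}$. Nothing beyond continuity and convexity is ever required of the constraints outside $\mathcal P^=$.

**Lemma 4.1.** *Suppose that $\Omega\subset\mathcal P^=$ and that $f^k$ is kinked for all $k\in\mathcal P^=\setminus\Omega$. Then:*

(a) *$f^k\ge0$ on $M$ for all $k\in\mathcal P^=$.*

(b) *If $a$ is tight for $S$ at $x$, there is an $a_0$, tight for $S_\Omega$ at $x$, such that $a-a_0$ is certified on $M$.*

(c) *If $\Omega=\emptyset$, then $\operatorname{ri}S\ne\emptyset$ and every function tight for $S$ is certified on $M$. If all $f^k$, $k\in\mathcal P^=$, are fully kinked, then so is every valid function.*

**Proof.** We work in $M$, and put $Z_k=\{z\in M:f^k(z)\le0\}$. For $k\in\mathcal P^=$, the set $S$ lies in a plateau of $f^k$ with hull $M$. The affine function of this plateau vanishes on $S$, and so on $M$. This proves (a), and shows that the plateau is $Z_k$.

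For each $k\notin\Omega$, the set $S$ meets $\operatorname{int}Z_k$. For $k\in\mathcal P^=$ this follows from (K1) and Lemma 2.1(f). For $k\notin\mathcal P^=$ it follows from continuity. Averaging gives a point of $S\subset S_\Omega$ which is interior to all $Z_k$, $k\notin\Omega$. In particular, $\operatorname{ri}S\ne\emptyset$ when $\Omega=\emptyset$.

Let $a$ be valid for $S$. By Lemma 2.1(b),

$$a=a_0+\sum_{k\notin\Omega}a_k,$$

with $a_0$ valid for $S_\Omega$ and $a_k$ valid for $Z_k$. If $a$ is tight at $x$, then so is every term. Hence $a_k\le\kappa_kf^k$ on $M$ for some $\kappa_k\ge0$, by (K2) if $k\in\mathcal P^=$ and by Lemma 2.1(d) otherwise. This proves (b).

If $\Omega=\emptyset$, then $a_0\le0$ on $M$, so $a$ is certified on $M$. In the fully kinked case the argument does not need tightness. ∎

The lemma yields a composition rule.

**Theorem 4.1.** *Let $g_1,\dots,g_p:X\to R$ and $h:R^p\to R$ be kinked (fully kinked), with $h$ nondecreasing in each variable. Then $f=h(g_1,\dots,g_p)$ is kinked (fully kinked).*

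**Proof.** Let $Z$ be a plateau of $f$. By Lemma 3.2 we may assume that $M_Z=X$. Write $g=(g_1,\dots,g_p)$.

(i) By Lemma 3.2, the constraints

$$g_i(z)-y_i\le0\quad(i=1,\dots,p),\qquad h(y)-\ell(z)\le0$$

on $X\times R^p$ are kinked (fully kinked). Their solution set $\tilde S$ projects onto $Z$, and contains $(z,g(z))$ for all $z\in Z$. Let $I$ be the set of $i$ such that $y_i=g_i(z)$ throughout $\tilde S$.

For $i\in I$, the convexity of $\tilde S$ shows that $g_i$ is affine on $Z$. Thus some affine $\ell_i\le g_i$ agrees with $g_i$ on $Z$. For $i\notin I$, there is a point of $\tilde S$ at which $y_i$ alone can be lowered without leaving $\tilde S$. Consequently

$$\overline{\operatorname{aff}}\,\tilde S=\{(z,y):y_i=\ell_i(z)\text{ for all }i\in I\}.$$

The projection of this set onto $X$ is an open map. By Lemma 4.1(c), $Z$ therefore has an interior point $\hat z$. This is (K1).

(ii) Let $a$ be tight (valid) for $Z$, and hence, as a function of $(z,y)$, for $\tilde S$. Apply Lemma 4.1(c) at the point with $y_i=\ell_i(z)$ for $i\in I$ and $y_i=g_i(z)$ otherwise. Since $h(y)\le f(z)$, we get

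$$a\le\kappa\max\{f-\ell,\ g_i-\ell_i\ (i\in I)\}\quad\text{on }X.\tag{4.1}$$

(iii) It remains to bound $g_i-\ell_i$ by a multiple of $f-\ell$, for fixed $i\in I$. Put $\hat y=g(\hat z)$. All subgradients of $h$ are nonnegative. We claim that $\mu_i>0$ for some $\mu\in\partial h(\hat y)$.

Otherwise $\nabla h(\hat y;e_i)=0$. Moreover, the subgradient inequality and monotonicity show that $h$ is constant on $[\hat y-e_i,\hat y]$. By (K0), $h(\hat y+\epsilon e_i)=h(\hat y)$ for some $\epsilon>0$. Then $(\hat z,\hat y+\epsilon e_i)\in\tilde S$, contrary to $i\in I$.

Take such a $\mu$. Choose affine $q_j\le g_j$ with equality at $\hat z$, and with $q_i=\ell_i$. Then

$$f\ge q+\mu_i(g_i-\ell_i),\qquad\text{where }q=h(\hat y)+\sum_j\mu_j(q_j-\hat y_j).$$

Near $\hat z$ we have $q\le f=\ell$, with equality at $\hat z$. Hence $q=\ell$, and $g_i-\ell_i\le(f-\ell)/\mu_i$. With (4.1), this proves (K2). ∎

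**Remark 4.1.** Taking $h$ from Lemma 3.1, we see that both classes are stable under nonnegative linear combinations, finite maxima, exponentiation and $\log\sum\exp$. Every expression built by these operations from affine substitutions in the functions of Lemma 3.1 is fully kinked. The ingredients may include analytic convex functions, polyhedral functions, largest eigenvalues and $L_p$ norms, $1<p<\infty$. For such an expression no plateau need be computed.

## 5. Optimality criteria

The next criterion needs neither a constraint qualification nor a closure condition.

**Theorem 5.1.** *Let $x\in S$ and $\Omega\subset\mathcal P^=$, and let $f^k$ be kinked for all $k\in\mathcal P^=\setminus\Omega$. Then $x$ solves (P) if and only if*

$$0\in\partial f^0(x)+B(x)-(L\cap D_\Omega^=(x))^*.\tag{5.1}$$

**Proof.** By Lemma 4.1(a), the cone generated by $S_\Omega-x$ is $L\cap D_\Omega^=(x)$. Since $x$ is optimal exactly when $0\in\partial f^0(x)+N(S,x)$, it suffices to show that

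$$N(S,x)=B(x)+N(S_\Omega,x).$$

The inclusion $\supset$ is clear. Let $\phi\in N(S,x)$. By Lemma 4.1(b), the Hahn–Banach theorem and Lemma 2.2, there is a $\phi_0\in N(S_\Omega,x)$ with $\phi-\phi_0\in B(x)+L^\perp$. Finally, $\phi_0+L^\perp\subset N(S_\Omega,x)$. ∎

If all constraints in $\mathcal P^=$ are kinked, we may take $\Omega=\emptyset$. The last term of (5.1) is then the fixed subspace $L^\perp$.

We call a function *composite at $x$* if it is the sum of a kinked function and a continuous convex function which is Gâteaux differentiable at $x$. Either summand may be zero.

**Theorem 5.2.** *If $x\in S$ and $f^k$ is composite at $x$ for all $k\in\mathcal P^=$, then $B(x)+L^\perp$ is closed.*

**Proof.** In each $f^k$, $k\in\mathcal P^=$, replace the differentiable summand by its linearization at $x$. The new function is a kinked minorant of $f^k$, with the same value and subdifferential at $x$. Keep the other constraints, and let $S'$ be the solution set in $M$ of the new system.

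Since $S\subset S'\subset M$, the closed affine hull of $S'$ is $M$. A constraint vanishing on $S'$ has its index in $\mathcal P^=$, so its restriction to $M$ is kinked. By Lemma 4.1(c), every function tight for $S'$ at $x$ is certified on $M$ by the new system. Lemma 2.2 now gives $N(S',x)\subset B(x)+L^\perp$. The reverse inclusion is clear, and $N(S',x)$ is closed. ∎

## 6. Weakest constraint qualifications

We first replace the closure condition in (1.1).

**Theorem 6.1.** *Suppose that $x\in S$ and that $f^k$ is composite at $x$ for all $k\in\mathcal P^=$. The following are equivalent:*

(a) *$x$ is regular.*

(b) *$\mathcal P^b(x)=\emptyset$ and (H) holds.*

*If $L$ has finite codimension and $\hat x\in\operatorname{ri}S$, they are also equivalent to:*

(c) *$\mathcal P^b(x)=\mathcal P^b(\hat x)=\emptyset$.*

**Proof.** That (a) implies (b) follows from (2.1), (2.2) and Lemma 2.3(a). Under (H) we have $B(x)=B(x)+L^\perp$, which is closed by Theorem 5.2. Thus (b) implies (a), by (2.1) and (2.2). Lemma 2.3(c) gives the equivalence of (b) and (c). ∎

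For kinked constraints the dependence on $x$ disappears.

**Theorem 6.2.** *Suppose that $f^k$ is kinked for all $k\in\mathcal P^=$. Then $\operatorname{ri}S\ne\emptyset$, and the following are equivalent:*

(a) *Some feasible point is regular.*

(b) *All feasible points are regular.*

(c) *(H) holds.*

*If $L$ has finite codimension, they are equivalent to:*

(d) *$\mathcal P^b(\hat x)=\emptyset$ at one point $\hat x\in\operatorname{ri}S$.*

*If the $f^k$, $k\in\mathcal P^=$, are fully kinked, then (a)–(c) are equivalent to:*

(e) *For every continuous convex $f^0$ whose infimum $\mu$ over $S$ is finite, attained or not, there are $\lambda_k\ge0$ with $\inf_X(f^0+\sum_k\lambda_kf^k)=\mu$.*

**Proof.** Lemma 4.1(c) gives $\operatorname{ri}S\ne\emptyset$. Clearly (b) implies (a), and (a) implies (c) by Lemma 2.3(a). Assume (c). Every tight function is certified on $M$ by Lemma 4.1(c), and so on $X$ by Lemma 2.3(b). By Lemma 2.2, (b) holds. The equivalence with (d) is Lemma 2.3(c).

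Now assume (c) in the fully kinked case. Lemma 2.1(a) gives an affine $\ell\le f^0-\mu$ which is nonnegative on $S$. The valid function $-\ell$ is certified on $X$, by Lemmas 4.1(c) and 2.3(b). Hence $f^0-\mu+\kappa v\ge0$ on $X$. Lemma 2.1(e) gives $\lambda_k\ge0$ with $f^0+\sum\lambda_kf^k\ge\mu$, and weak duality yields (e). Conversely, (e) for $f^0=-a$ shows that every tight $a$ is certified on $X$. This is (b). ∎

**Example 6.1.** On $R^2$, let $f^1(z)=\|z\|_2-z_1$. This function is kinked, and $S$ is the nonnegative $z_1$-axis. Since $C(0)=S$, we have $\mathcal P^b(0)=\emptyset$. At $\hat x=(1,0)$ the gradient vanishes, so $\mathcal P^b(\hat x)=\{1\}$. Hence no point is regular, and the second point in Theorem 6.1(c) cannot be omitted.

**Example 6.2.** On $l_2$, let $f^1(z)=\|(z_j/j)_{j\ge1}\|$. This function is kinked, $S=M=\{0\}$, and $\mathcal P^b(0)=\emptyset$. But (H) fails along the unit vectors. Thus finite codimension cannot be omitted in Theorems 6.1(c) and 6.2(d).

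We next show that Theorem 6.2 has a converse. A *test program* for $f$ is a feasible program, posed on a closed affine set $Y\subset X$, whose single constraint is $f-\ell\le0$ with $\ell$ affine.

**Theorem 6.3.** *Let $f$ be a continuous convex function on a Fréchet space.*

(a) *$f$ is kinked if and only if (1.2) holds for every test program for $f$.*

(b) *$f$ is fully kinked if and only if every test program for $f$ which has a regular point has property (e) of Theorem 6.2.*

**Proof.** The "only if" parts follow from Lemma 3.2 and Theorem 6.2.

Suppose that (1.2) holds for all test programs. Let $Z$ be a plateau which satisfies (K1), and take the test program $f-\ell\le0$ on $M_Z$. Its feasible set is $Z$, and $v=f-\ell$. An interior point of $Z$ is regular, since its normal cone is $\{0\}$. Thus all points of $Z$ are regular. By Lemma 2.2, $Z$ satisfies (K2).

This applies in particular to the one-dimensional plateaus, so $f$ satisfies (K0). By Theorem 3.1, every plateau satisfies (K1), and therefore (K2). This proves (a).

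Property (e) implies regularity at all points. So the hypothesis in (b) implies that $f$ is kinked, and that the test program of each plateau $Z$ has property (e). If $a$ is valid for $Z$, take $f^0=-a$. Then $\mu\ge0$, and $a\le\lambda(f-\ell)$ on $M_Z$. ∎

**Remark 6.1.** Consider the classes of continuous convex functions on Fréchet spaces which are stable under restriction to closed affine sets and addition of affine functions. Among those whose programs satisfy (1.2), the kinked functions form the largest. By Remark 3.1, its differentiable members are exactly the faithfully convex ones treated in [19, Corollary 6.1].

Finally, let the constraints be arbitrary and let $X=R^n$. For $x\in S$, put

$$N_0(x)=N(S,x)\cap L,\qquad S(x)=\{y\in S:N(S,y)\subset N(S,x)\}.$$

The cone $N_0(x)$ is closed and pointed, and $N(S,x)=N_0(x)+L^\perp$. The set $S(x)$ contains $x$ and $\operatorname{ri}S$.

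**Theorem 6.4.** *Let $S\subset R^n$ be closed and convex, and let $x\in S$. The following are equivalent:*

(a) *For every program (P) with feasible set $S$, the point $x$ is regular if and only if $\mathcal P^b(y)=\emptyset$ for all $y\in S(x)$.*

(b) *Each extreme ray of $N_0(x)$ equals $N_0(y)$ for some $y\in S$.*

*If (b) fails, then $S$ can be defined by one convex constraint for which $\mathcal P^b(y)=\emptyset$ at every $y\in S$, although $x$ is not regular.*

**Proof.** (i) Let $y\in S(x)$ and $\phi\in N(S,y)$. Then $\phi\cdot x=\phi\cdot y$, so Lemma 2.2 gives

$$\phi\in B(x)\iff\phi\in B(y).\tag{6.1}$$

Thus regularity of $x$ always implies regularity of $y$, and hence $\mathcal P^b(y)=\emptyset$.

Assume (b), and suppose that $\mathcal P^b(y)=\emptyset$ on $S(x)$. By Lemma 2.3, $L^\perp\subset B(y)$ for all $y\in S$. Let $E=N_0(y)$ be an extreme ray of $N_0(x)$. Then $y\in S(x)$. The convex cone $B(y)$ contains $L^\perp$ and is dense in $E+L^\perp$, so it contains $E$. By (6.1), $E\subset B(x)$. Since $N_0(x)$ is generated by its extreme rays [16, Section 18], $B(x)=N(S,x)$. This proves (a).

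(ii) Let $E$ be an extreme ray which violates (b). Place the origin in $\operatorname{ri}S$, so that $M=L$, and put

$$Q=\{u\in L:u\cdot z\le1\text{ for all }z\in S\},\qquad Q(y)=\{u\in Q:u\cdot y=1\}.$$

These sets are compact and convex, and $Q(y)$ generates $N_0(y)$; the empty set generates $\{0\}$. The ray $E$ meets $Q(x)$ in an extreme point $u_0$ of $Q(x)$. By assumption, no $Q(y)$ equals $\{u_0\}$. Define

$$f^1(z)=\operatorname{dist}(z,L)+\max_{u\in Q}\|u-u_0\|\,(u\cdot z-1).$$

Both terms are nonnegative. Since $0\in Q\setminus\{u_0\}$, this last set is dense in $Q$. Hence $\{f^1\le0\}=S$, by the bipolar theorem. For $y\in S$, the formula for the subdifferential of a maximum over a compact set gives

$$\partial f^1(y)=\{w\in L^\perp:\|w\|\le1\}+\operatorname{conv}\big(\{0\}\cup\{\|u-u_0\|u:u\in Q(y)\}\big).$$

Thus $B(y)$ is the sum of $L^\perp$ and the convex cone generated by $Q(y)\setminus\{u_0\}$. It is dense in $N(S,y)$, so $\mathcal P^b(y)=\emptyset$.

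If $u_0$ belonged to $B(x)$, it would be a nonnegative combination of points of $Q(x)\setminus\{u_0\}$. Pairing with $x$ shows that the combination would be convex, contrary to extremality. Therefore $x$ is not regular. ∎

**Remark 6.2.** Condition (b) holds at every point of a polyhedron, of a convex body with smooth boundary, and of the semidefinite cone. In the last case, the ray of $-uu^t$, $\|u\|=1$, is the normal cone at $I-uu^t$. For these feasible sets no closure condition is needed, whatever the constraints. Condition (b) fails at a corner of a lens formed by two discs. Part (ii) of the proof then shows that Theorem 6.1 does not hold for arbitrary convex constraints.

## 7. Regularization

The problem of regularizing a program by finitely many redundant constraints is due to Gould and Tolle (see [6, 1]). In the faithfully convex case, Wolkowicz [19, Theorem 7.2] does so by confining the variable to an affine set. For kinked constraints we can count exactly how many inequalities are needed.

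**Theorem 7.1.** *Suppose that $f^k$ is kinked for all $k\in\mathcal P^=$, that $L$ has finite codimension, and that the feasible points are not regular. Let $\hat x\in\operatorname{ri}S$ and*

$$r=\dim L^\perp-\dim\operatorname{span}B(\hat x).$$

*Then $r+1$ affine inequalities can be added, without changing $S$, so that all feasible points become regular. Adding at most $r$ continuous, differentiable convex inequalities which leave $S$ unchanged makes no point regular.*

**Proof.** Put $V=\operatorname{span}B(\hat x)\subset L^\perp$. Choose $\psi$ in the relative interior of $B(\hat x)$, and a basis $\phi_1,\dots,\phi_r$ of a complement of $V$ in $L^\perp$. Let $\phi_0=-\psi-\sum_{i=1}^r\phi_i$, and add the constraints

$$\phi_i\cdot(z-\hat x)\le0,\qquad i=0,\dots,r.$$

They vanish on $S$. The new cone of subgradients at $\hat x$ contains $-\psi$, and hence $V$. Modulo $V$, the $\phi_i$ positively span $L^\perp$. So the new cone is $L^\perp$ and $\hat x$ is regular. By Theorem 6.2, all feasible points are regular.

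Conversely, suppose that $q$ added constraints make some point regular. By Lemma 2.3(a), the new cone of subgradients at $\hat x$ is $L^\perp$. It is generated by $B(\hat x)$ and at most $q$ gradients. Since $B(\hat x)\ne L^\perp$, we have $q\ge1$. If $r\ge1$, these gradients positively span the $r$-dimensional space $L^\perp/V$, which requires $q\ge r+1$. ∎

**Example 7.1.** For the seven constraints on $R^5$ in [19, Example 6.1], we have $M=\{z:z_1=z_2=0\}$. On $S$, the constraints in $\mathcal P^=$ have the gradients $e_1$, $-e_2$ and $-2e_1$. Thus $B(\hat x)$ is a half-plane in $L^\perp$, and $r=0$. The single inequality $z_2\le0$ regularizes every feasible point.
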